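\documentclass[preprint,12pt]{elsarticle}

\makeatletter
\def\ps@pprintTitle{\def\@oddhead{}\def\@evenhead{}\def\@oddfoot{}\def\@evenfoot{}}
\makeatother

\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }{\hfill$\square$\par\medskip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\w}{\bar w}
\newcommand{\Dsp}{D^{\mathrm{sp}}}
\newcommand{\Dop}{D^{\mathrm{op}}}

\begin{document}

\begin{frontmatter}

\title{Choosing alternatives from rankings of criteria: the optimal distortion of every table up to a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nurmi proposed to select an alternative, such as a voting rule, from the voters' rankings of a set $C$ of $m$ criteria and a table that records which alternatives satisfy which criteria. We determine how much welfare this information can secure. Voters have additive utilities with unit-sum weights that agree with their rankings, rules may randomize, and the distortion of a rule is its worst welfare ratio over all electorates. For every table, the optimal distortion is, up to an absolute constant factor,
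\[
\min_{V\subseteq C}\Big\{\chi(C\setminus V)+\sqrt{\chi(C)\log_2(1+r(V))}\Big\}.
\]
Here $\chi(U)$ is the fractional number of alternatives needed to cover $U$, and $r(V)$ is the largest number of criteria in $V$ that one alternative satisfies. Replacing $\log_2(1+r(V))$ by $r(V)$ gives a lower bound for strategy-proof rules. It is tight within a factor $O(\sqrt{\log(2\chi(C))})$ on hereditary tables, in which satisfied criteria can be freely dropped. The optimal strategy-proof distortion is $\Theta((m^2\log m)^{1/3})$ in the worst case over hereditary tables, and $\Theta(m^{2/3})$ in the worst case over participatory budgeting tables. Finally, on every table, rules that use only pairwise counts gain at most a factor of two over the best lottery that ignores the voters. These include Nurmi's two methods and all rules induced by opinion aggregators.
\end{abstract}

\end{frontmatter}

\section{Introduction}

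\subsection{Overview of this research}

People who cannot agree on an alternative can often still say which of its properties matter most to them. Nurmi \cite{Nurmi} built two methods for choosing a voting rule on this observation. Each voter ranks a list of criteria, and a table shows which criteria each alternative satisfies. Suzuki, Moretti and Aleandri \cite{SMA} formalized these methods for arbitrary alternatives. They characterized the intersection initial segment (IIS) rule, an opinion aggregator that induces the first method.

Behind this programme lies a question that the axioms do not answer. How good a choice can be made from rankings of criteria at all, and how does this depend on the table? We answer it in the standard utilitarian model. Each voter divides one unit of weight among the $m$ criteria, in agreement with her ranking, and values an alternative by the total weight of the criteria it satisfies. A rule sees the rankings and the table, and returns a lottery over alternatives. Its \emph{distortion} is the worst ratio, over all electorates, of the optimal welfare to the expected welfare it obtains.

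Two statistics of the table turn out to be enough. For a set $U$ of criteria, $\chi(U)$ is the fractional number of alternatives needed to satisfy all of $U$ between them, and $r(U)$ is the largest number of criteria in $U$ satisfied by one alternative. Write $\chi$ for $\chi(C)$, where $C$ is the set of all criteria. The best lottery that ignores the voters has distortion exactly $\chi$. Our results measure what can be gained by consulting them.
\begin{itemize}
\item \emph{All rules} (Theorem~\ref{th:main}). For every table, the optimal distortion lies between $\Psi/200$ and $\sqrt2\,\Psi$, where
\[
\Psi=\min_{V\subseteq C}\Big\{\chi(C\setminus V)+\sqrt{\chi\log_2(1+r(V))}\Big\}.
\]
\item \emph{Strategy-proof rules} (Theorem~\ref{th:sp}). For every table, their distortion is at least $\Phi/16$, where
\[
\Phi=\min_{V\subseteq C}\Big\{\chi(C\setminus V)+\sqrt{\chi\, r(V)}\Big\}.
\]
Distortion $\frac32\sqrt{2+\ln\chi}\,\Phi$ is attainable if the table is hereditary, that is, if satisfied criteria can be freely dropped.
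\item \emph{Worst cases for strategy-proof rules} (Theorem~\ref{th:worst}). The optimal strategy-proof distortion is $\Theta((m^2\log m)^{1/3})$ over hereditary tables and $\Theta(m^{2/3})$ over tables defined by a budget constraint. As $\Psi\le\sqrt{m\log_2(1+m)}$, strategy-proofness can cost a power of $m$.
\item \emph{Opinion-based rules} (Theorem~\ref{th:op}). For every table, a rule that uses only the pairwise counts between criteria has distortion at least $\chi/2$. This covers Nurmi's two methods and every rule induced by an opinion aggregator in the sense of \cite{SMA}.
\end{itemize}

The main difficulty is that the lower bounds must hold for a given table, which we are not free to design. For Theorem~\ref{th:main}, a saddle-point argument finds, inside any table, many large disjoint pieces of alternatives that no lottery can serve together. From these pieces we build one profile on which every lottery performs badly. The upper bound comes from prices attached to the initial segments of the rankings.

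\subsection{Related literature}

Opinion aggregation is due to Barber\`a and Bossert \cite{BB}. Its use for criteria in \cite{SMA} is connected to social ranking \cite{BLM}, where recent work remains axiomatic \cite{Suzuki26,SAM26}.

Distortion was introduced by Procaccia and Rosenschein \cite{PR}. Ordinary voting is the table in which each alternative satisfies one criterion of its own. For it, Boutilier et al.\ \cite{BCH} proved the lower bound $\Omega(\sqrt m)$, and Ebadian, Kahng, Peters and Shah \cite{EKPS} matched it using the stable lotteries of \cite{CJMW}. For participatory budgeting with rankings by value, Benad\`e et al.\ \cite{BNPS} obtained the upper bound $O(\sqrt m\log m)$. Ge, Kehne and Vorobeychik \cite{GKV} obtained $\Theta(\sqrt d)$ for linear utilities over $d$ features, in a model where alternatives are normalized and voters rank the alternatives themselves. Committees have also been studied with best-member utilities \cite{BHLS} and with threshold approval ballots \cite{LNV}. These results concern particular constraints or the worst case over a class. We know of no earlier formula that is tight for each constraint separately.

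We borrow three ideas. The lower bound of \cite{BCH} makes one neglected group intense and all other voters nearly indifferent, and Lemma~\ref{lem:profile} does the same at many scales. The rule of \cite{EKPS} mixes a representative lottery with a fixed one, as ours does. Our prices are in the spirit of Lindahl equilibria, as used for budgeting in \cite{FGM} and for ordinal preferences in \cite{NSL}.

Our strategy-proof lower bounds rest on Gibbard's theorem \cite{Gibbard}. Characterizations of this kind were applied to distortion by Filos-Ratsikas and Miltersen \cite{FM} and by Bhaskar, Dani and Ghosh \cite{BDG}. Our strategy-proof rules adapt the harmonic rule of \cite{BCH}. In ordinary voting with unit-sum utilities, the optimal strategy-proof distortion is $\Theta(\sqrt{m\log m})$ \cite{BDG}. The exponent $2/3$ is known there for the different, unit-range normalization; see \cite{FM,EKPS}.

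The paper \cite{BDG} also states a truthful bound $O(\sqrt m\log m)$ for candidates with arbitrary costs, which is quoted for participatory budgeting in \cite{EKPS}. Theorem~\ref{th:worst}(ii) shows that this bound cannot hold with additive unit-sum utilities, rankings by value and truthfulness in expectation. We do not attempt to locate the source of the discrepancy. The single-winner results of \cite{BDG} are not affected.

\medskip\noindent
Section~\ref{s:model} gives the model and Section~\ref{s:ind} the indices $\Psi$ and $\Phi$. Section~\ref{s:main} characterizes the optimal distortion. Section~\ref{s:sp} treats strategy-proof rules, and Section~\ref{s:tight} their worst cases. Section~\ref{s:op} returns to opinion aggregators, and Section~\ref{s:end} concludes.

\section{Model}\label{s:model}

Let $[k]=\{1,\dots,k\}$ and $H_k=\sum_{j\le k}1/j$. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants. Let $C$ be a set of $m\ge1$ criteria. For $v\in\mathbb R^C$ and $S\subseteq C$, put $v(S)=\sum_{c\in S}v(c)$. The indicator vector of $S$ is $\mathbf 1_S$, and $e_S=\mathbf 1_S/|S|$ for $S\neq\emptyset$. Inequalities between vectors are coordinatewise.

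We identify an alternative with the set of criteria it satisfies. A \emph{table} is thus a family $X\subseteq 2^C$ whose union is $C$. It is \emph{hereditary} if every subset of an alternative is an alternative. A \emph{budget table} consists of all sets of total cost at most $1$, for given costs in $(0,1]$. Budget tables are hereditary, and they are the instances of participatory budgeting.

\begin{example}\label{ex:1}\normalfont
The running example of \cite{SMA}, taken from \cite{Nurmi}, has six criteria: Condorcet winner ($a$), Condorcet loser ($b$), strong Condorcet ($c$), monotonicity ($d$), Pareto ($e$) and consistency ($f$). Copeland and Kemeny satisfy $abcde$, Dodgson $ace$, Maximin $acde$, Plurality $cdef$, Borda $bdef$, and Approval $df$.
\end{example}

A lottery over $X$ matters only through the probability $p(c)$ with which each criterion $c$ is satisfied. We therefore call the points of
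\[
P=\operatorname{conv}\{\mathbf 1_x:x\in X\}
\]
\emph{lotteries}. Let $\mathcal L(C)$ be the set of linear orders, or \emph{rankings}, on $C$. An \emph{initial segment} of a ranking is the set of its $k$ best criteria, for some $k\in[m]$. A \emph{profile} is a tuple $\succsim\,=(\succsim_1,\dots,\succsim_n)\in\mathcal L(C)^n$ with $n\ge1$.

\begin{definition}[rule]\normalfont
A \emph{rule} is a map $G$ that assigns a lottery $G(\succsim)\in P$ to every profile, for any number of voters.
\end{definition}

A \emph{weight vector} is a probability vector $w$ on $C$. It gives utility $w(x)$ to an alternative $x$ and expected utility $\ip wp$ to a lottery $p$. It is \emph{consistent} with a ranking $c_1\succ\dots\succ c_m$ if $w(c_1)\ge\dots\ge w(c_m)$. In that case $w(c_k)\le1/k$. Moreover, $w$ is a convex combination of the vectors $e_T$ with $T$ an initial segment, because, with $w(c_{m+1})=0$,
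\begin{equation}\label{eq:seg}
w=\sum_{k=1}^m k\big(w(c_k)-w(c_{k+1})\big)\,e_{\{c_1,\dots,c_k\}}.
\end{equation}
Given a profile, a \emph{consistent average} is a vector $\w=\frac1n\sum_iw_i$ in which each $w_i$ is a weight vector consistent with $\succsim_i$.

\begin{definition}[distortion]\normalfont
The \emph{distortion} of a rule $G$ is
\[
\dist(G)=\sup\ \frac{\max_{x\in X}\w(x)}{\ip{\w}{G(\succsim)}}\in[1,\infty],
\]
where the supremum is over all profiles and all consistent averages. The \emph{optimal distortion} $D$ of the table is the infimum of $\dist(G)$ over all rules.
\end{definition}

We often use the following \emph{mixing principle}. Suppose that rules $G_j$ and numbers $d_j\ge0$ satisfy $\w(x)\le\sum_jd_j\ip{\w}{G_j(\succsim)}$ for all profiles, consistent averages and alternatives. Then the mixture of the $G_j$ with probabilities proportional to the $d_j$ has distortion at most $\sum_jd_j$.

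\section{Indices of a table}\label{s:ind}

For $U\subseteq C$, let $r(U)=\max_{x\in X}|x\cap U|$, and let
\[
\chi(U)=\min\Big\{\sum_{x\in X}z_x:\ z\ge0,\ \sum_{x\ni c}z_x\ge1\text{ for all }c\in U\Big\}
\]
be its fractional covering number. Put $\chi=\chi(C)$. It is rational, and $1\le\chi\le m$.

We record three facts. Normalizing an optimal cover of $U\ne\emptyset$ gives a lottery $q_U$ that is at least $1/\chi(U)$ on $U$. With $q_\emptyset$ arbitrary, every weight vector $w$ therefore satisfies
\begin{equation}\label{eq:cover}
w(U)\le\chi(U)\ip w{q_U},\qquad\text{and in particular}\qquad 1\le\chi\ip w{q_C}.
\end{equation}
Conversely, scaling a lottery $p$ gives a cover, so for $\theta>0$,
\begin{equation}\label{eq:level}
\chi(\{c:p(c)\ge\theta\})\le1/\theta .
\end{equation}
Finally, linear programming duality gives a rational probability vector $\mu$ on $C$ with $\mu(x)\le1/\chi$ for all $x\in X$. Hence
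\begin{equation}\label{eq:mu}
\ip\mu p\le1/\chi\quad(p\in P),\qquad \mu(c)\le1/\chi\quad(c\in C).
\end{equation}

By \eqref{eq:cover}, the constant rule $q_C$ has distortion at most $\chi$. No constant rule does better. Indeed, by \eqref{eq:mu} every lottery has a coordinate at most $1/\chi$, and all voters may care only about that criterion.

\begin{definition}[indices]\normalfont
The indices of a table are
\begin{align*}
\Psi&=\min_{V\subseteq C}\Big\{\chi(C\setminus V)+\sqrt{\chi\log_2(1+r(V))}\Big\},\\
\Phi&=\min_{V\subseteq C}\Big\{\chi(C\setminus V)+\sqrt{\chi\,r(V)}\Big\}.
\end{align*}
\end{definition}

One may think of $C\setminus V$ as the criteria served by a fixed lottery and of $V$ as those put to the vote. Taking $V=\emptyset$ gives the value $\chi$, and $1\le\log_2(1+r)\le r$ for $r\ge1$. Thus
\begin{equation}\label{eq:order}
\sqrt\chi\le\Psi\le\Phi\le\chi .
\end{equation}

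\begin{example}\label{ex:2}\normalfont
(i) In Example~\ref{ex:1}, Copeland and Borda cover $C$, and no alternative satisfies both $a$ and $f$. So $\chi=2$.

(ii) Let $X$ consist of the committees of size at most $k$, where $k\le m/2$. Then $\chi=m/k$. If $|V|\ge k$ then $r(V)=k$, and otherwise $\chi(C\setminus V)\ge m/(2k)$. Hence
\[
\Psi\asymp\min\Big\{\frac mk,\sqrt{\frac mk\log(1+k)}\Big\},\qquad
\Phi\asymp\min\Big\{\frac mk,\sqrt m\Big\}.
\]

(iii) Let $C$ be the edge set of $K_{\ell,\ell}$ and $X$ the set of matchings. As $C$ splits into $\ell$ perfect matchings, $\chi=\ell$. If $\chi(C\setminus V)\le\ell/2$, then $|V|\ge\ell^2/2$, and so $r(V)\ge\ell/2$. Hence $\Psi\asymp\sqrt{\ell\log(1+\ell)}$ and $\Phi\asymp\ell$.
\end{example}

\section{Characterization of the optimal distortion}\label{s:main}

We prove three lemmas and then the main theorem. The first lemma gives the upper bound.

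\begin{lemma}[prices on initial segments]\label{lem:price}\normalfont
Let $\emptyset\ne V\subseteq C$ and $d>0$, and put $B=(2+\ln r(V))/4$. For every profile there is a lottery $p$ such that
\[
\w(x\cap V)\le d\ip{\w}p+B/d
\]
for every $x\in X$ and every consistent average $\w$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:price}}
Write $r=r(V)$. For $y\ge0$ define
\[
\varphi(y)=\max_{a\in[1,r]}\frac{\max\{a-y,0\}}{a^2}.
\]
This function is continuous and nonincreasing. It equals $1-y$ on $[0,\frac12]$, $1/(4y)$ on $[\frac12,\frac r2]$, $(r-y)/r^2$ on $[\frac r2,r]$, and $0$ afterwards. So $\int_0^\infty\varphi=\frac38+\frac14\ln r+\frac18=B$.

Let $T_i(c)$ be the initial segment of $\succsim_i$ that ends at $c$. For $p\in P$ define prices
\[
\gamma_i^p(c)=\varphi\big(d\,p(T_i(c))\big),\qquad\gamma^p=\frac1n\sum_i\gamma_i^p .
\]
They depend continuously on $p$. The correspondence $p\mapsto\arg\max_{p'\in P}\ip{\gamma^p}{p'}$ thus has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $p$. The number $d\ip{\gamma^p_i}p$ is a right-endpoint Riemann sum of the nonincreasing function $\varphi$, so it is at most $B$. Therefore
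\begin{equation}\label{eq:price}
\gamma^p(x)\le\ip{\gamma^p}p\le B/d\qquad(x\in X).
\end{equation}

Fix $x$, a voter $i$ and an initial segment $T$ of $\succsim_i$, and put $a=|x\cap V\cap T|$. Every criterion in $T$ has $\gamma_i^p(c)\ge\varphi(d\,p(T))$. If $a\ge1$, then $a\le r$ and $a\le|T|$ give
\[
\gamma_i^p(x)\ge a\,\varphi(d\,p(T))\ge\frac{\max\{a-d\,p(T),0\}}a\ge\frac{a-d\,p(T)}{|T|}.
\]
That is, $e_T(x\cap V)\le d\ip{e_T}p+\gamma^p_i(x)$, which also holds when $a=0$. By \eqref{eq:seg}, the same inequality holds for every consistent $w_i$ in place of $e_T$. Average over $i$ and apply \eqref{eq:price}.
\end{proofof}

For the lower bound, suppose that large pieces of alternatives survive the removal of any cheaply covered set. The next lemma converts this into many pieces that compete with one another. Disjointness alone would not suffice, since one alternative could contain all the pieces.

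\begin{lemma}[competing pieces]\label{lem:pieces}\normalfont
Let $M,R$ be positive integers such that $r(V)\ge R$ whenever $\chi(C\setminus V)\le2M$. Then there are alternatives $x_1,\dots,x_M$ and rational probability vectors $\nu_1,\dots,\nu_M$ on $C$ such that:
\begin{enumerate}
\item[(i)] the supports of the $\nu_g$ are pairwise disjoint, and $\nu_g(x_g)=1$;
\item[(ii)] $\nu_g(c)\le2/R$ for all $g$ and $c$;
\item[(iii)] $\sum_g\ip{\nu_g}p\le2$ for every lottery $p$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:pieces}}
Consider the function $\sum_cy(c)\big(p(c)-\frac1{2M}\big)$, maximized over $p\in P$ and minimized over $y\in[0,1]^C$. Both sets are rational polytopes, so there is a rational saddle point $(p^*,y)$. Optimality of $y$ gives
\[
y(c)=1\ \text{ if }p^*(c)<\tfrac1{2M},\qquad y(c)=0\ \text{ if }p^*(c)>\tfrac1{2M}.
\]
Optimality of $p^*$ gives $\ip y{p^*}=\lambda$, where $\lambda=\max_{x\in X}y(x)$. Let $V=\{c:p^*(c)<\frac1{2M}\}$. By \eqref{eq:level}, $\chi(C\setminus V)\le2M$. As $y=1$ on $V$, we get $\lambda\ge r(V)\ge R$.

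Suppose that $x_1,\dots,x_{g-1}$ have been chosen, where $g\le M$, and let $W$ be their union. Then $y(W)\le M\lambda$. Draw $x$ from a distribution on $X$ that represents $p^*$. Since $p^*\le\frac1{2M}$ on the support of $y$,
\[
\mathbb E\,y(x\setminus W)=\lambda-\sum_{c\in W}y(c)p^*(c)\ge\lambda-\frac{y(W)}{2M}\ge\frac\lambda2 .
\]
Choose $x_g$ with $y(x_g\setminus W)\ge\lambda/2$, and let $\nu_g$ be the normalized restriction of $y$ to $x_g\setminus W$. Then (i) holds, and $\sum_g\nu_g\le2y/\lambda$. This gives (ii), because $y\le1$ and $\lambda\ge R$. It gives (iii), because $\ip yp\le\lambda$ on $P$.
\end{proofof}

\begin{lemma}[a difficult profile]\label{lem:profile}\normalfont
Let $t,J$ be positive integers with $t^2J\le\chi$. Suppose that $r(V)\ge64^{J-1}$ whenever $\chi(C\setminus V)\le2tJ$. Then $D\ge tJ/20$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:profile}}
Apply Lemma~\ref{lem:pieces} with $M=tJ$ and $R=64^{J-1}$. Index the result as $x_{g,j}$ and $\nu_{g,j}$, with $g\in[t]$ and $j\in[J]$. With $\mu$ as in \eqref{eq:mu}, put
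\[
\eta=16^{-(J-1)},\qquad Z=\{c:\mu(c)>\eta\}.
\]
If $\mu(Z)<\frac12$, we are in the \emph{light case} and set $b=1$. Otherwise we are in the \emph{heavy case} and set $b=1/\eta$. Let $k_j=2^{j-1}b$ for $j\in[J]$.

\smallskip\noindent\emph{The profile.}
Every coordinate of $k_j\nu_{g,j}$ is at most $1$. For $J=1$ this holds because $k_1=1$. For $J\ge2$ it follows from $k_j\le32^{J-1}$ and Lemma~\ref{lem:pieces}(ii). The vertices of $\{v\in[0,1]^C:v(C)=k_j\}$ are the indicator vectors of the sets of size $k_j$. Hence there is a random set $A_{g,j}$ of size $k_j$, with a rational distribution, such that
\[
\Pr[c\in A_{g,j}]=k_j\nu_{g,j}(c)\qquad(c\in C).
\]
These sets are pairwise disjoint, and $A_{g,j}\subseteq x_{g,j}$.

Take $t$ groups of voters of equal size. Each voter in group $g$ receives sets $A_1,\dots,A_J$, in such a way that the frequencies of $A_j$ within the group are exactly the distribution of $A_{g,j}$. This is possible for a suitable group size. Her ranking is as follows, with unspecified comparisons made arbitrarily.
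\begin{itemize}
\item[-] In the light case she ranks $A_1,\dots,A_J$ first, in this order. The rest of $C\setminus Z$ follows by decreasing $\mu$, and the rest of $Z$ comes last.
\item[-] In the heavy case she ranks $Z$ first, by decreasing $\mu$. Then come $A_1\setminus Z,\dots,A_J\setminus Z$ in this order, and then all other criteria.
\end{itemize}

\noindent\emph{A neglected piece.}
Let $p$ be any lottery, and put $a_{g,j}=\ip{\nu_{g,j}}p$. The average of $p(A_j)$ in group $g$ is $k_ja_{g,j}$. By Lemma~\ref{lem:pieces}(iii), $\sum_{g,j}a_{g,j}\le2$, so
\[
\sum_{g,j}\ \sum_{l\le j}2^{l-j}a_{g,l}\le4 .
\]
Fix a pair $(g,j)$ whose inner sum is at most $4/(tJ)$.

\smallskip\noindent\emph{Weights in group $g$.}
Give each voter in this group the weight vector $e_T$. Here $T=A_1\cup\dots\cup A_j$ in the light case, and $T=Z\cup A_1\cup\dots\cup A_j$ in the heavy case. In both cases $T$ is an initial segment of her ranking. We have $\sum_{l\le j}k_l=2k_j-b$, and in the heavy case $|Z|\le1/\eta=b$. So $k_j\le|T|\le2k_j$, and her utility for $x_{g,j}$ is at least $\frac12$. Whatever the other weights are,
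\begin{equation}\label{eq:opt}
\w(x_{g,j})\ge\frac1{2t}.
\end{equation}
In the heavy case, $p(Z)\le\ip\mu p/\eta\le b/\chi\le k_j/\chi$. In both cases, the average utility of the group for $p$ is therefore at most
\begin{equation}\label{eq:group}
\frac1{k_j}\sum_{l\le j}k_la_{g,l}+\frac1\chi\le\frac4{tJ}+\frac1\chi .
\end{equation}

\noindent\emph{Weights in the other groups.}
In the heavy case, give every other voter the normalized restriction of $\mu$ to $Z$. It is consistent with her ranking, and by \eqref{eq:mu} her utility for $p$ is at most $2/\chi$.

In the light case, let $\eta'=\min\{\eta,1/\chi\}$, so that $\mu\le\eta'$ outside $Z$. For a voter with $A=A_1\cup\dots\cup A_J$, take the vector equal to $\eta'$ on $A$, to $\mu$ on $C\setminus(Z\cup A)$, and to $0$ elsewhere. It is nonincreasing along her ranking, and its total is at least $\mu(C\setminus Z)>\frac12$. Give her its normalization. Her utility for $p$ is then at most $2/\chi+2\eta'p(A)$. Since $\eta'\le\sqrt{\eta/\chi}\le4^{-(J-1)}/(t\sqrt J)$, the terms $2\eta'p(A)$ contribute to $\ip{\w}p$ at most
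\[
\frac{2\eta'}t\sum_{g',l}k_la_{g',l}\le\frac{4\eta'2^{J-1}}t\le\frac4{t^2\sqrt J\,2^{J-1}}\le\frac4{t^2J}.
\]

Combining these bounds with \eqref{eq:group}, we obtain in both cases
\[
\ip{\w}p\le\frac4{t^2J}+\frac4{t^2J}+\frac2\chi\le\frac{10}{t^2J}.
\]
By \eqref{eq:opt}, the welfare ratio of $p$ is at least $tJ/20$. The profile did not depend on $p$, so the bound applies to every rule.
\end{proofof}

We can now state the main result.

\begin{theorem}\label{th:main}
For every table, $\Psi/200\le D\le\sqrt2\,\Psi$.
\end{theorem}

\begin{proofof}{Theorem~\ref{th:main}}
\emph{Upper bound.} Let $V$ attain the minimum in $\Psi$. If $V=\emptyset$, use the constant rule $q_C$. Otherwise apply Lemma~\ref{lem:price} with $d=\sqrt{B\chi}$. Together with \eqref{eq:cover}, it gives
\[
\w(x)\le\chi(C\setminus V)\ip{\w}{q_{C\setminus V}}+\sqrt{B\chi}\,\ip{\w}p+\sqrt{B\chi}\,\ip{\w}{q_C}.
\]
By the mixing principle,
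\[
D\le\chi(C\setminus V)+\sqrt{\chi\,(2+\ln r(V))}.
\]
This is at most $\sqrt2\,\Psi$, since $2+\ln r\le2\log_2(1+r)$ for $r\ge1$.

\smallskip\noindent\emph{Lower bound.} As $D\ge1$, we may assume that $\Psi\ge7$. Put
\[
J=\Big\lceil\frac{\Psi^2}{24\chi}\Big\rceil,\qquad t=\Big\lfloor\frac\Psi{5J}\Big\rfloor .
\]
By \eqref{eq:order}, $J\le1+\Psi/24\le\Psi/5$. Hence $t\ge1$ and $\Psi/10\le tJ\le\Psi/5$. Also $t^2J\le\Psi^2/(25J)\le\chi$.

Suppose that $\chi(C\setminus V)\le2tJ$. Then $\chi(C\setminus V)\le\Psi/2$, and the definition of $\Psi$ gives
\[
\log_2(1+r(V))\ge\frac{\Psi^2}{4\chi}>6(J-1).
\]
As $r(V)$ is an integer, $r(V)\ge64^{J-1}$. Lemma~\ref{lem:profile} now yields $D\ge tJ/20\ge\Psi/200$.
\end{proofof}

The fixed point need not be computed. As in \cite{BCH}, a best lottery for a given profile solves a linear program. One minimizes $\sum_xz_x$ over $z\ge0$ subject to
\[
\sum_{i=1}^n\ \max_T\Big(e_T(x)-\sum_{x'\in X}z_{x'}\,e_T(x')\Big)\le0\qquad(x\in X),
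\]
where $T$ runs over the initial segments of $\succsim_i$, and then normalizes $z$. The size of this program is polynomial in $n$, $m$ and $|X|$.

\section{Strategy-proof rules}\label{s:sp}

\begin{axiom}[strategy-proofness]\normalfont
A rule $G$ is \emph{strategy-proof} if $\ip w{G(\succsim)}\ge\ip w{G(\succsim')}$ whenever $\succsim'$ differs from $\succsim$ only in the ranking of one voter $i$, and $w$ is consistent with $\succsim_i$.
\end{axiom}

By \eqref{eq:seg}, this says that no voter can raise the expected number of satisfied criteria in any of her initial segments by misreporting. Mixtures of strategy-proof rules are strategy-proof. Let $\Dsp$ be the infimum of $\dist(G)$ over strategy-proof rules.

We use the following theorem of Gibbard \cite{Gibbard}. \emph{For fixed $n$, every strategy-proof map from $\mathcal L(C)^n$ to the probability vectors on $C$ is a convex combination of strategy-proof maps, each of which either depends on one voter only or is always supported on one fixed pair of elements of $C$.}

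\begin{lemma}[reduction to individual contributions]\label{lem:gib}\normalfont
Let $G$ be strategy-proof with $\dist(G)\le d<\infty$, and fix $n$. Then there are a lottery $p_0$ and vectors $u_\sigma\in\mathbb R^C_{\ge0}$, one for each ranking $\sigma$, such that:
\begin{enumerate}
\item[(i)] $u_\sigma(T)\ge u_\tau(T)$ for all rankings $\sigma,\tau$ and every initial segment $T$ of $\sigma$;
\item[(ii)] each $u_\sigma$ is bounded above by some lottery;
\item[(iii)] for every profile of $n$ voters, every consistent average $\w$ and every $x\in X$,
\[
\w(x)\le d\,\Big\langle\w,\ \frac1n\sum_iu_{\succsim_i}+2p_0\Big\rangle .
\]
\end{enumerate}
They can be chosen so that $p_0$ is invariant, and $\sigma\mapsto u_\sigma$ is equivariant, under all permutations of $C$ that preserve $X$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:gib}}
The set $C$ is an initial segment of every ranking. So no single voter can change $G(\succsim)(C)$, and this total equals a constant $\kappa$ on all profiles of $n$ voters. As $d$ is finite, $\kappa>0$. Apply Gibbard's theorem to $G/\kappa$, multiply by $\kappa$, and average over all permutations of the voters. The averaged rule $G'$ takes values in $P$ and still has welfare ratio at most $d$. It has the form
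\[
G'(\succsim)=\frac1n\sum_iu_{\succsim_i}+\sum_{\{c,c'\}}v_{cc'}(\succsim),
\]
where the $u_\sigma\ge0$ satisfy (i). Each $v_{cc'}\ge0$ is strategy-proof, is supported on $\{c,c'\}$ and has a constant total. Since $u_\sigma\le G'(\sigma,\dots,\sigma)$, condition (ii) holds.

If a voter switches to a ranking with $c$ above $c'$, the $c$-coordinate of $v_{cc'}$ cannot fall. Otherwise a voter who truly holds the new ranking would gain by switching back. This coordinate is therefore maximal at every profile in which all voters rank $c$ above $c'$. Fix a ranking $\tau$ and its reverse $\tau'$. One of them has $c$ above $c'$, so
\[
v_{cc'}(\succsim)\le v_{cc'}(\tau,\dots,\tau)+v_{cc'}(\tau',\dots,\tau').
\]
Summing over pairs gives (iii) with $2p_0=G'(\tau,\dots,\tau)+G'(\tau',\dots,\tau')$.

Conditions (i)--(iii) are convex in $(u,p_0)$ and are preserved by the symmetries of the table. Averaging over these symmetries proves the last claim.
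\end{proofof}

Given such vectors, put $\rho(S)=\max_\sigma u_\sigma(S)$. By (i), $u_\sigma(T)=\rho(T)$ for every initial segment $T$ of $\sigma$. Thus
\begin{equation}\label{eq:marg}
u_\sigma(c)=\rho(S\cup\{c\})-\rho(S),
\end{equation}
where $S$ is the set of criteria above $c$ in $\sigma$. The function $\rho$ is submodular. Indeed, choose $\sigma$ to list $S\cap S'$ first and the rest of $S\cup S'$ next. Then
\[
\rho(S\cap S')+\rho(S\cup S')=u_\sigma(S)+u_\sigma(S')\le\rho(S)+\rho(S').
\]

The next proof shows that a strategy-proof rule cannot amplify support. If a share $\varepsilon$ of the voters move a criterion to the top, its probability exceeds a fixed background by at most $\varepsilon$.

\begin{lemma}[lower bound]\label{lem:splow}\normalfont
For every table, $\Dsp\ge\Phi/16$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:splow}}
Let $G$ be strategy-proof, and let $d\ge\dist(G)$ be rational. We show that $\Phi\le16d$. Put $\alpha=16d/\chi$. If $\alpha\ge1$, the claim follows from $\Phi\le\chi$, so assume $\alpha<1$. For nonempty $S\subseteq C$, let
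\[
w_S=\alpha e_S+(1-\alpha)\mu .
\]
Choose $n$ so that all vectors $nw_S$ are integral, and apply Lemma~\ref{lem:gib}.

Fix a ranking $\tau$. By (ii) there is a lottery $p$ with $u_\tau+2p_0\le3p$. Let $V=\{c:p(c)<1/(6d)\}$. By \eqref{eq:level}, $\chi(C\setminus V)\le6d$. If $V=\emptyset$, we are done. Otherwise choose $x\in X$ such that $S=x\cap V$ has size $s=r(V)$, and write $w=w_S$.

Let $\tau^c$ be $\tau$ with $c$ moved to the top. By (ii), $u_{\tau^c}(c)\le1$. For $c'\ne c$, the set of criteria above $c'$ can only grow, so \eqref{eq:marg} and submodularity give $u_{\tau^c}(c')\le u_\tau(c')$. Hence $u_{\tau^c}\le\mathbf 1_{\{c\}}+u_\tau$.

For each $c$, let $nw(c)$ voters have the ranking $\tau^c$ and put all their weight on $c$. The average weight vector is $w$, and (iii) gives
\[
\alpha\le w(x)\le d\big(\ip ww+3\ip wp\big).
\]
By \eqref{eq:mu}, both $\ip{e_S}\mu$ and $\ip\mu\mu$ are at most $1/\chi$, so $\ip ww\le\alpha^2/s+1/\chi$. Also $3\ip wp\le\alpha/(2d)+3/\chi$. Therefore
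\[
\alpha\le\frac{d\alpha^2}s+\frac\alpha2+\frac{4d}\chi=\frac{d\alpha^2}s+\frac{3\alpha}4 .
\]
This gives $s\le4d\alpha=64d^2/\chi$, and so $\Phi\le6d+\sqrt{\chi s}\le14d$.
\end{proofof}

\begin{lemma}[upper bound]\label{lem:spup}\normalfont
Suppose that $\{c\}\in X$ for every $c\in C$, and let $K=\lceil\chi\rceil$. Then, for every $V\subseteq C$,
\[
\Dsp\le\chi(C\setminus V)+\tfrac32\sqrt{\chi\,r(V)H_K}.
\]
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:spup}}
Note that $K\le m$. Let $G_0$ draw a voter uniformly, draw $k\in[K]$ with probability $1/(kH_K)$, and return the singleton of her $k$th criterion. This rule is strategy-proof, because a truthful report matches her larger weights with the larger probabilities.

A voter's weight on her $k$th criterion is at most $1/k$. Hence $\w(c)\le H_K\,G_0(\succsim)(c)+1/K$ for all $c$. Put $a=\ip{\w}{G_0(\succsim)}$ and $b=\ip{\w}{q_C}$. By \eqref{eq:cover}, $b\ge1/\chi\ge1/K$, so $\ip{\w}{\w}\le H_Ka+b$. The Cauchy--Schwarz inequality now gives
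\[
\w(x\cap V)^2\le r(V)\ip{\w}{\w}\le r(V)\,\chi b\,(H_Ka+b)\le\chi\,r(V)H_K\Big(\frac a2+b\Big)^2 .
\]
Also $\w(x\setminus V)\le\chi(C\setminus V)\ip{\w}{q_{C\setminus V}}$. Apply the mixing principle to $G_0$, $q_C$ and $q_{C\setminus V}$.
\end{proofof}

Since $H_K\le2+\ln\chi$, Lemmas~\ref{lem:splow} and~\ref{lem:spup} prove the following.

\begin{theorem}\label{th:sp}
For every table, $\Dsp\ge\Phi/16$. If every singleton is an alternative, and in particular if the table is hereditary, then $\Dsp\le\frac32\sqrt{2+\ln\chi}\;\Phi$.
\end{theorem}

For the matchings of Example~\ref{ex:2}(iii), the optimal distortion is of order $\sqrt{\ell\log(1+\ell)}$. The optimal strategy-proof distortion is of order $\ell$, which a constant rule already achieves. The next example shows that the upper bound in Theorem~\ref{th:sp} needs some assumption on the table.

\begin{example}\label{ex:twins}\normalfont
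Let $X$ be a partition of $C$ into $m/2$ pairs, so that $\Phi\le\sqrt m$. Let $G$ be strategy-proof, and let a voter swap two adjacent criteria. The total of $G$ on every initial segment common to both rankings is unchanged. So only those two coordinates can change, and by opposite amounts. But every lottery has equal coordinates on each pair, so nothing changes. Thus $G$ is constant for each $n$, and $\Dsp=\chi=m/2$.
\end{example}

\subsection{Tightness of the bounds}\label{s:tight}

\begin{theorem}\label{th:worst}
As $m\to\infty$, the largest value of $\Dsp$ is
\begin{enumerate}
\item[(i)] $\Theta\big((m^2\log m)^{1/3}\big)$ over hereditary tables with $m$ criteria;
\item[(ii)] $\Theta(m^{2/3})$ over budget tables with $m$ criteria.
\end{enumerate}
\end{theorem}

\begin{proofof}{Theorem~\ref{th:worst}(i)}
\emph{Upper bound.} Let $s=(m/H_m)^{1/3}$. Start from $V=C$. While some alternative has more than $s$ criteria in $V$, delete them from $V$. This stops after at most $m/s$ steps, with $\chi(C\setminus V)\le m/s$ and $r(V)\le s$. Lemma~\ref{lem:spup} gives $\Dsp\le\frac52(m^2H_m)^{1/3}$.

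\smallskip\noindent\emph{Lower bound.} Now let $s=\lceil(m/\ln m)^{1/3}\rceil$ and $t=\lfloor m/(2s)\rfloor$. For large $m$ we have $t>s$. Partition $C$ into blocks $B_1,\dots,B_t$ of size $s$ and a set $E$ with $|E|\ge ts$. The alternatives are the subsets of single blocks and the singletons of $E$.

Let $G$ be strategy-proof with $\dist(G)\le d<\infty$. Choose $n$ so that the frequencies below can be realized exactly for every $k\in[s]$. Take symmetric $u$ and $p_0$ from Lemma~\ref{lem:gib}.

Call a set a \emph{transversal} if it avoids $E$ and meets each block at most once. By symmetry, $\rho$ takes a common value $\rho_k$ on transversals of size $k$. By Lemma~\ref{lem:gib}(ii), $\rho_k\le1$. Hence $\sum_{k=1}^s(\rho_{k+1}-\rho_k)\le1$, and some $k\in[s]$ satisfies
\[
k(\rho_{k+1}-\rho_k)\le1/H_s .
\]

Let a share $\alpha=1/s$ of the voters be \emph{special}. A special voter first ranks a uniformly distributed transversal $F$ of size $k$ that avoids $B_1$. Next she ranks a uniformly distributed subset $A\subseteq B_1$ of size $k$. She ranks $B_1\setminus A$ last, and her weight vector is $e_{F\cup A}$. Every other voter ranks $E$ first, in a fixed order, and then the remaining criteria in a uniformly distributed order. Her weight vector is $e_E$. Thus
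\[
\w=\frac\alpha2\,e_{B_1}+\frac\alpha2\,e_{B_2\cup\dots\cup B_t}+(1-\alpha)\,e_E .
\]

Let $v=\frac1n\sum_iu_{\succsim_i}+2p_0$. Every lottery has total at most $s$. By symmetry among the blocks, $p_0(B_1)\le s/t$, and the average of $u_{\succsim_i}(B_1)$ over the voters who are not special is at most $s/t$. In particular, $u_\tau(B_1)\le s/t$ for some $\tau$. For a special voter with ranking $\sigma$, submodularity gives
\[
u_\sigma(A)=\rho(F\cup A)-\rho(F)\le k(\rho_{k+1}-\rho_k)\le1/H_s .
\]
The complement of $B_1\setminus A$ is an initial segment of $\sigma$, and $u_\sigma(C)=u_\tau(C)$. So Lemma~\ref{lem:gib}(i) gives $u_\sigma(B_1\setminus A)\le u_\tau(B_1\setminus A)\le s/t$. Altogether,
\[
v(B_1)\le\alpha/H_s+3s/t .
\]
Since $v$ is at most three times a lottery, we also have $v(C)\le3s$ and $v(E)\le3$. Therefore
\[
\ip{\w}v\le\frac\alpha{2s}\Big(\frac\alpha{H_s}+\frac{3s}t\Big)+\frac{3\alpha}{2(t-1)}+\frac3{ts}
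\le\frac\alpha2\Big(\frac1{s^2H_s}+\frac{15}t\Big).
\]
As $\w(B_1)=\alpha/2$, Lemma~\ref{lem:gib}(iii) yields $1/d\le1/(s^2H_s)+15/t$. Both $s^2H_s$ and $t$ are of order $(m^2\log m)^{1/3}$.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:worst}(ii)}
\emph{Lower bound.} Let $s=\lceil m^{1/3}\rceil$. Give $\lfloor m/2\rfloor$ criteria the cost $1/s$ and the others the cost $1$. Then $\chi\ge m/2$. If $V$ contains at least $s$ cheap criteria, then $\sqrt{\chi\,r(V)}\ge\sqrt{ms/2}$. Otherwise $\chi(C\setminus V)\ge(\lfloor m/2\rfloor-s)/s$. So $\Phi=\Omega(m^{2/3})$, and Theorem~\ref{th:sp} applies.

\smallskip\noindent\emph{Upper bound.} Take any budget table. Let $Q$ be the set of $v\in[0,1]^C$ with $\sum_c\operatorname{cost}(c)\,v(c)\le1$. A vertex of $Q$ has at most one fractional coordinate, so it equals $\mathbf 1_x+\theta\mathbf 1_{\{c\}}$ with $x\in X$ and $\theta\in[0,1]$. Since $\{c\}$ and $\emptyset$ are alternatives, $v/2$ is a lottery for every $v\in Q$.

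Let $C_0$ consist of the criteria of cost at most $m^{-1/3}$. Among the others, let $C_1$ consist of those of cost at most $1/H_m$, and let $C_2$ be the rest. For $l=1,2$ and $c\in C_l$, let $h_l(c)$ be the average over voters of the reciprocal of the rank of $c$ within $C_l$. Put $h_l=0$ outside $C_l$. The vectors
\[
v_0=m^{-2/3}\mathbf 1_{C_0},\qquad v_1=h_1,\qquad v_2=h_2/H_m
\]
belong to $Q$. Each map $\succsim\,\mapsto v_l/2$ is thus a rule. The first is constant, and the other two are strategy-proof for the same reason as $G_0$ in Lemma~\ref{lem:spup}.

For $l=1,2$ we have $\w\le h_l$ on $C_l$. Also $r(C_1)\le m^{1/3}$ and $r(C_2)\le H_m$. Hence, using the Cauchy--Schwarz inequality in the second line,
\begin{gather*}
\w(x\cap C_0)\le m^{2/3}\ip{\w}{v_0},\\
\w(x\cap C_1)^2\le m^{1/3}\ip{\w}{v_1},\qquad\w(x\cap C_2)^2\le H_m^2\ip{\w}{v_2}.
\end{gather*}
Multiply the last two right-hand sides by $m\ip{\w}{q_C}\ge1$, and use $\sqrt{ab}\le(a+b)/2$. This gives
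\[
\w(x)\le m^{2/3}\ip{\w}{v_0}+\frac{m^{2/3}}2\ip{\w}{v_1+q_C}+\frac{\sqrt m\,H_m}2\ip{\w}{v_2+q_C}.
\]
By the mixing principle, $\Dsp\le\frac72m^{2/3}+\frac32\sqrt m\,H_m=O(m^{2/3})$.
\end{proofof}

These tables also show that neither bound in Theorem~\ref{th:sp} can be improved by more than a constant factor. The table with two costs has $\Dsp\asymp\Phi$. The table with blocks has $\Phi\le\sqrt{ms}=O(m^{2/3}(\log m)^{-1/6})$, and hence $\Dsp\asymp\sqrt{\log\chi}\;\Phi$.

\section{Relationship with opinion aggregators}\label{s:op}

In \cite{SMA}, a profile is first converted into its \emph{induced state of opinion}. This records the numbers
\[
o_\succsim(c,c')=|\{i:c\succsim_ic'\}|\qquad(c,c'\in C).
\]
An opinion aggregator turns these numbers into a ranking of the alternatives, and the top class is chosen.

\begin{definition}[opinion-based rule]\normalfont
A rule $G$ is \emph{opinion-based} if $G(\succsim)$ depends only on $o_\succsim$. Let $\Dop$ be the infimum of $\dist(G)$ over such rules.
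\end{definition}

Any opinion aggregator, followed by a fixed or uniform tie-breaking lottery, gives an opinion-based rule. This includes the IIS rule and the support rule studied in \cite{SMA}. It also includes Nurmi's two methods as formalized there. The first goes down the Borda ranking of the criteria and imposes them for as long as some alternative survives. The second maximizes the total Borda score of the satisfied criteria. Both depend only on the Borda scores $\sum_{c'}o_\succsim(c,c')$.

\begin{theorem}\label{th:op}
For every table, $\chi/2\le\Dop\le\chi$.
\end{theorem}

\begin{proofof}{Theorem~\ref{th:op}}
The constant rule $q_C$ gives the upper bound. For the lower bound we may assume $\chi>2$, so that $m\ge3$. All profiles formed by one ranking and its reverse induce the same state of opinion. An opinion-based rule returns the same lottery $p$ on all of them.

Let $p(c)\le p(c')$ be the two smallest coordinates of $p$. Add mass $p(c')-p(c)$ to an alternative that contains $c$. Every criterion is then covered to level at least $p(c')$, so $\chi\,p(c')\le1+p(c')-p(c)$. As $\chi>2$ and $p(c)\le p(c')$,
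\[
\frac\chi2\big(p(c)+p(c')\big)\le p(c)+(\chi-1)\,p(c')\le1 .
\]
Take a ranking with $c$ first and $c'$ last, together with its reverse. Let each of the two voters care only about her first criterion. Then $\max_x\w(x)\ge\frac12$ and $\ip{\w}p\le1/\chi$.
\end{proofof}

\begin{example}\normalfont
In Example~\ref{ex:1}, a fair coin between Copeland and Borda has distortion $2$. Both of Nurmi's methods have infinite distortion on this table.

For the first method, take two voters with rankings $afbdec$ and $cfbdea$ who care only about their first criteria. The Borda ranking begins $f\succ b$, and the method selects the Borda rule. That alternative has welfare $0$, whereas Copeland has welfare $1$.

For the second method, take one voter with ranking $fabcde$ who cares only about $f$. The method selects Copeland and Kemeny, and both fail $f$.
\end{example}

\section{Concluding remarks}\label{s:end}

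With additive unit-sum utilities and randomized rules, we have shown that every table satisfies
\[
D\asymp\Psi,\qquad\Dsp\ge\Phi/16,\qquad\Dop\asymp\chi .
\]
On hereditary tables the middle bound is tight within a factor $O(\sqrt{\log(2\chi)})$. Rankings of criteria thus reduce the distortion from $\chi$ to at most $\sqrt{\chi(2+\ln r(C))}$, however many alternatives there are. Strategy-proofness can remove part or all of this gain, depending on the table. Passing to the induced state of opinion always removes all of it except a factor of at most two. These are worst-case statements about welfare, and they do not affect the axiomatic results of \cite{SMA}.

Several questions remain open. We have not determined $\Dsp$ up to a constant factor for each hereditary table, and Example~\ref{ex:twins} shows that general tables need a different index. The lower bounds in Theorems~\ref{th:main}--\ref{th:worst} may use many voters, so small electorates could allow better guarantees. It would also be useful to have a formula for deterministic rules, and for strategy-proof rules that ask for the weights themselves.

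\end{document}
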